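# The exact threshold for Pazy's ergodic theorem for total asymptotically nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pazy's theorem states that $T^nx/n$ converges strongly for every nonexpansive self-mapping $T$ of a closed convex subset of a Hilbert space, whether or not $T$ has a fixed point. We determine exactly when this remains true for total asymptotically nonexpansive mappings with nonincreasing error sequences $\lambda_n,\mu_n$ and an arbitrary gauge $\xi$. Put $e_n=\inf_{0<s\le n}(\lambda_n\xi(s)+\mu_n)/s$. If $\sum\sqrt{e_n}/n<\infty$, the convergence holds on closed convex subsets of Hilbert spaces and of $L^p$, $1<p<\infty$, and, in the form of approximation by a ray, in complete CAT(0) spaces. It also holds almost surely for stationary ergodic products of a finite family all of whose compositions obey the same bounds. If the series diverges, there is a counterexample in every normed space of dimension at least two. The same series decides whether Reich's approximate fixed point theorem for linearly bounded closed convex subsets of $\ell^2$ extends to these mappings. On nonconvex domains the convergence can fail however fast the Lipschitz constants of the iterates tend to one.

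**MSC:** Primary 47H09; 47H25; secondary 37A30; 47H10

**Keywords:** Nonlinear ergodic theorem; Total asymptotically nonexpansive mapping; Minimal displacement; Approximate fixed point; Random product

## 1 Introduction

We begin with the class of mappings to be studied. All normed spaces are real, and $d(x,y)$ stands for $\|x-y\|$ in a normed space. Let $\{\lambda_n\}$ and $\{\mu_n\}$ be nonnegative sequences tending to zero, and let $\xi:[0,\infty)\to[0,\infty)$ be strictly increasing with $\xi(0)=0$. A self-mapping $T$ of a metric space $C$ is *total asymptotically nonexpansive* [1] with *data* $(\lambda_n,\mu_n,\xi)$ if

$$
d(T^nx,T^ny)\le d(x,y)+\omega_n\bigl(d(x,y)\bigr),\qquad \omega_n(s):=\lambda_n\xi(s)+\mu_n, \tag{1}
$$

for all $x,y\in C$ and $n\ge1$. We do not assume that $T$ is continuous. We call the data *monotone* if $\{\lambda_n\}$ and $\{\mu_n\}$ are nonincreasing. Passing to tail suprema gives monotone data for any such mapping. The choice $\xi(s)=s$, $\mu_n=0$, $\lambda_n=k_n-1$ gives the asymptotically nonexpansive mappings of Goebel and Kirk [9].

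In 1975, Baillon [2] proved that the Cesàro means of a bounded nonexpansive orbit in a Hilbert space converge weakly to a fixed point. Hirano and Takahashi [12] obtained the same conclusion for asymptotically nonexpansive mappings. Like the fixed point theorem of [9], their result needs no information on how fast $k_n$ tends to one. Strong convergence fails even for firmly nonexpansive mappings [4]. Harisa et al. [11] therefore combine averaging with shrinking projections. They treat a finite family of mappings satisfying (1), assuming among other things that a common solution exists, that $\{\lambda_n\}$ and $\{\mu_n\}$ are summable, and that $\xi$ grows at most linearly.

There is, however, a nonlinear ergodic theorem whose conclusion is strong convergence and which needs no solution at all. In 1971, Pazy [20] showed that if $T$ is a nonexpansive self-mapping of a closed convex subset $C$ of a Hilbert space, then

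$$
\frac{T^nx-x}{n}=\frac1n\sum_{i=0}^{n-1}(T-I)T^ix
$$

converges strongly to the element of least norm in the closure of $(T-I)(C)$. For $Ty=x+Uy$, the points $T^n0/n$ are the nonlinear Cesàro means of $U$ recalled in the introduction of [11]. When $U$ is linear, one recovers von Neumann's theorem. A nonzero limit certifies that there is no solution, and it is used for this purpose in optimization [3].

Pazy's theorem was carried to Banach spaces by Reich [21] and by Kohlberg and Neyman [18], and to nonexpansive sequences by Djafari Rouhani [8]. In 1999, Karlsson and Margulis [16] proved a version for random products of nonexpansive mappings in uniformly convex spaces of nonpositive curvature; see also [10, 15]. A related theorem of Reich [22] says that a closed convex subset of a reflexive space has the approximate fixed point property for nonexpansive mappings exactly when it is *linearly bounded*, that is, contains no half-line.

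Our aim is to decide whether these results survive under (1), a question that to our knowledge has not been settled. Unlike the theorems of [9, 12], they turn out to depend on the rate. For monotone data put

$$
e_n=\inf_{0<s\le n}\frac{\lambda_n\xi(s)+\mu_n}{s}. \tag{2}
$$

We prove that $T^nx/n$ converges for all mappings with these data on closed convex subsets of Hilbert spaces if and only if

$$
\sum_{n=1}^\infty\frac{\sqrt{e_n}}{n}<\infty. \tag{3}
$$

For asymptotically nonexpansive mappings with $k_n\downarrow1$, this reads $\sum\sqrt{k_n-1}/n<\infty$. Thus $k_n=1+(\log(n+1))^{-a}$ guarantees convergence when $a>2$, and admits a counterexample in the plane when $0<a\le2$. Condition (3) is also sufficient in $L^p$, $1<p<\infty$, and in complete CAT(0) spaces. It is sufficient for stationary ergodic products of a finite family whose compositions all satisfy (1), and it is the exact threshold for Reich's theorem in $\ell^2$.

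Example 3.5 shows that the positive result cannot be proved by looking at a single orbit. Instead we measure distances along curves whose forward images all remain almost 1-Lipschitz. The mappings do not increase this new distance, and convexity of the domain forces nearly shortest curves between orbit points to be almost straight.

Several ingredients are borrowed. Comparing an orbit point with a much later one is the method of [16], and our averaging over the later time is in the spirit of [15]. Lipschitz conditions with sublinear errors appear in [7]. Slowly turning spirals are a classical source of counterexamples; see [14].

The paper is organized as follows. Section 2 collects the geometric and ergodic tools. Section 3 contains the convergence theorem, a formula for the speed of the orbits, and the counterexamples. Section 4 derives the equivalences and some special cases.

## 2 Preliminaries

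We call $C$ a *standard domain* if it is one of the following:

(i) a nonempty closed convex subset of a Banach space whose modulus of convexity satisfies $\delta(\varepsilon)\ge c\varepsilon^2$ for some $c>0$, such as a Hilbert space;

(ii) a nonempty closed convex subset of $L^p$, $1<p<\infty$;

(iii) a complete CAT(0) space.

Segments and midpoints have their usual meaning in each case. We write $m(x,y)$ for the midpoint of $x$ and $y$. The following properties are standard.

(M1) $d(m(x,y),m(y,z))\le\frac12d(x,z)$.

(M2) For $c\ge0$ and $\varepsilon>0$ there is $\delta>0$ such that $d(x,y)\ge c$ and $d(z,x),d(z,y)\le(c+\delta)/2$ imply $d(z,m(x,y))\le\varepsilon$.

Fix a base point $o\in C$ and write $|y|=d(o,y)$. For $0\le r\le|y|$, let $\pi_ry$ be the point of the segment $[o,y]$ at distance $r$ from $o$.

**Lemma 2.1** *Let $C$ be a standard domain. For every $\varepsilon>0$ there is $\tau>0$ with the following property. Suppose that $y_0,\dots,y_J\in C$ satisfy $|y_j|\ge|y_0|>0$ and*

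$$
\sum_{j<J}\sqrt{\kappa_j}\le\tau,\qquad\text{where}\quad \kappa_j=\frac{|y_j|+d(y_j,y_{j+1})-|y_{j+1}|}{|y_j|}.
$$

*Then $d(\pi_ry_0,\pi_ry_J)\le\varepsilon r$ for $0\le r\le|y_0|$.*

*Proof* Note that $0\le\kappa_j\le2$. In case (iii), put $a=|y_j|$ and $b=|y_{j+1}|$, and let $\theta$ be the comparison angle at $o$ between these two points. Since $d(y_j,y_{j+1})=b-a+\kappa_ja$, the law of cosines gives

$$
2ab(1-\cos\theta)=\kappa_ja\bigl(2(b-a)+\kappa_ja\bigr)\le2\kappa_jab.
$$

The CAT(0) inequality yields $d(\pi_ry_j,\pi_ry_{j+1})\le r\sqrt{2\kappa_j}$, and we sum over $j$.

In cases (i) and (ii), put $u_j=(y_j-o)/|y_j|$. We must make $\|u_0-u_J\|$ small. Let $f$ be a norm-one functional with $f(u_{j+1})=1$. Then $f(y_j-o)\ge|y_{j+1}|-d(y_j,y_{j+1})$, so $f(u_j)\ge1-\kappa_j$. In case (i) this gives $c\|u_j-u_{j+1}\|^2\le\kappa_j/2$, and we sum again.

In case (ii), let $\psi(s)=|s|^{p/2}\operatorname{sgn}s$. There is $c_p>0$ such that

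$$
\tfrac1p|s|^p+\bigl(1-\tfrac1p\bigr)|t|^p-s|t|^{p-1}\operatorname{sgn}t\ge c_p\bigl(\psi(s)-\psi(t)\bigr)^2\qquad(s,t\in\mathbb R).
$$

Indeed, the case $t=0$ is clear, and otherwise we may take $t=1$ by homogeneity. The quotient of the left side by $(\psi(s)-1)^2$ is then continuous and positive for $s\ne1$, and it has positive limits at $1$ and at $\pm\infty$. Integration gives

$$
c_p\|\psi(u_j)-\psi(u_{j+1})\|_2^2\le1-f(u_j)\le\kappa_j.
$$

Hence $\|\psi(u_0)-\psi(u_J)\|_2\le\tau/\sqrt{c_p}$. The Mazur map $u\mapsto\psi(u)$ is a uniform homeomorphism between the unit spheres of $L^p$ and $L^2$ [5, Theorem 9.1], and the assertion follows. □

Let $S_1,\dots,S_N$ be self-mappings of $C$. A *word* of length $n$ is a composition $W=S_{i_1}\cdots S_{i_n}$, and the empty word is the identity. We call the family *jointly total asymptotically nonexpansive* with data $(\lambda_n,\mu_n,\xi)$ if (1) holds with every word of length $n\ge1$ in place of $T^n$. For $N=1$ this is just (1).

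**Lemma 2.2** *Let $S_1,\dots,S_N$ be such a family on a standard domain, with monotone data satisfying* (3). *There are a constant $M\ge1$ and a continuous, increasing, concave function $g$ on $[0,\infty)$, with $g(t)\ge M(2+t^{3/4})$, such that:*

(a) *$d(Wo,WS_io)\le M$ for every word $W$ and every $i$;*

(b) *$d(Wx,Wy)\le d(x,y)+g(d(x,y))$ whenever $W$ has length at least $\sqrt{d(x,y)}$;*

(c) *$\int_1^\infty g(t)t^{-2}\,dt<\infty$, and both $g(t)/t$ and*

$$
\Gamma(t):=\sum_{j=0}^\infty\Bigl(\frac{g(2^jt)}{2^jt}\Bigr)^{1/2}
$$

*decrease to zero as $t\to\infty$.*

*Proof* The sequence $\{e_n\}$ is nonincreasing, and $e_n\le\omega_n(1)\to0$. Let $t=d(x,y)>0$, let $W$ have length at least $n\ge1$, and let $0<s\le n$. Cut $[x,y]$ into $\lceil t/s\rceil\le(t+n)/s$ equal pieces and apply (1) to each piece. Taking the infimum over $s$, we obtain

$$
d(Wx,Wy)\le t+(t+n)e_n. \tag{4}
$$

Put

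$$
M=(1+e_1)\Bigl(1+\max_i|S_io|\Bigr),\qquad g(t)=\int_0^te_{\lceil\sqrt s\,\rceil}\,ds+M(2+t^{3/4}).
$$

Then (4) with $n=1$ gives (a), and (4) with $n=\lceil\sqrt t\,\rceil$ gives (b). The function $g$ is positive and concave, so $g(t)/t$ decreases. Splitting the integral at $\sqrt t$ shows that

$$
g(t)/t\le e_{\lceil t^{1/4}\rceil}+4Mt^{-1/4}\qquad(t\ge1).
$$

By (3) and the substitution $u=t^{1/4}$, the integral $\int_1^\infty\sqrt{g(t)/t}\,dt/t$ is finite. This implies (c). □

We shall use the inequality $g(ct)\le cg(t)$ for $c\ge1$ without comment. We also need two classical ergodic theorems.

**Lemma 2.3** ([17, 19])

(a) *Let $\{b_{j,k}\}_{j<k}$ be nonnegative integrable random variables with $b_{j,l}\le b_{j,k}+b_{k,l}$ for $j<k<l$. Suppose that $b_{j,k}\circ\vartheta=b_{j+1,k+1}$ for an ergodic probability-preserving map $\vartheta$. Then $b_{0,n}/n$ converges to a constant almost surely and in mean.*

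(b) *Let $\Phi$ preserve a $\sigma$-finite measure, let $F\ge0$ be integrable, and let $\alpha>0$. The set on which $\sup_{k\ge1}k^{-1}\sum_{j<k}F\circ\Phi^j>\alpha$ has measure at most $\alpha^{-1}\int F$.*

## 3 Main results

We start with the convergence theorem.

**Theorem 3.1** *Let $C$ be a standard domain. Let $S_1,\dots,S_N:C\to C$ be jointly total asymptotically nonexpansive with monotone data satisfying* (3). *Let $\{i_n\}$ be a stationary ergodic sequence in $\{1,\dots,N\}$, let $o\in C$, and put*

$$
Z_n=S_{i_1}S_{i_2}\cdots S_{i_n}o.
$$

*Then $d(o,Z_n)/n$ converges almost surely to a constant $\ell\ge0$. If $\ell>0$, then almost surely there is a unit speed geodesic ray $\sigma$ in $C$, starting at $o$, such that*

$$
\lim_{n\to\infty}\frac1n\,d\bigl(Z_n,\sigma(\ell n)\bigr)=0.
$$

*In cases* (i) *and* (ii), *$Z_n/n$ converges strongly almost surely, and the limit does not depend on $o$.*

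*Proof* We may assume that $\{i_n\}_{n\in\mathbb Z}$ is the coordinate process on $\Omega=\{1,\dots,N\}^{\mathbb Z}$, with ergodic shift $\vartheta$. Take $M$ and $g$ from Lemma 2.2, and put $G(t)=t+g(t)$ and $K=G(M)$. Then $G(Mm)\le Km$ for $m\ge1$. The proof has five steps.

**Step 1.** *We construct a distance that the mappings do not increase.*

Call a map $\gamma:[0,L]\to C$, not necessarily continuous, an *admissible curve of duration $L$* if

$$
d\bigl(W\gamma(s),W\gamma(t)\bigr)\le G(|s-t|) \tag{5}
$$

for all $s,t\in[0,L]$ and all words $W$, including the empty one. Let $D(x,y)\in[0,\infty]$ be the infimum of the durations of admissible curves from $x$ to $y$. Restrictions, reversals and images under words of admissible curves are admissible. Hence $D$ is symmetric, and

$$
D(Wx,Wy)\le D(x,y),\qquad d(x,y)\le G\bigl(D(x,y)\bigr). \tag{6}
$$

Suppose that $W$ has length at least $\sqrt{d(x,y)}$. By Lemma 2.2(b), the image under $W$ of the unit speed segment $[x,y]$ is admissible. Therefore

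$$
D(Wx,Wy)\le d(x,y)\quad\text{if $W$ has length at least }\sqrt{d(x,y)}. \tag{7}
$$

Next let $W$ have length $n$, and let $W_k$ consist of its $k$ leftmost letters. By Lemma 2.2(a) and $g\ge M$, the curve $t\mapsto W_{\lfloor t/M\rfloor}o$ on $[0,Mn]$ is admissible. Thus

$$
D(o,Wo)\le Mn. \tag{8}
$$

Finally, take admissible curves from $x$ to $y$ and from $y$ to $z$, with durations $L_1$ and $L_2$. Follow the first, pause at $y$ for a time $P\ge g(\min\{L_1,L_2\})$, and then follow the second. The resulting curve is admissible. Indeed, for a time $a$ before the pause and a time $b$ after it, the left side of (5) is at most

$$
a+g(a)+b+g(b)\le a+b+P+g(\max\{a,b\})\le G(a+P+b).
$$

The other positions of the two times are immediate. Consequently,

$$
D(x,z)\le D(x,y)+D(y,z)+g\bigl(\min\{D(x,y),D(y,z)\}\bigr). \tag{9}
$$

**Step 2.** *The orbit has a speed with respect to $D$.*

For integers $j\le k$, put $W_{j,k}=S_{i_{j+1}}\cdots S_{i_k}$ and $a_{j,k}=D(o,W_{j,k}o)$. By (8), $a_{j,k}\le M(k-j)$. For $j\le k\le l$, (6) gives $D(W_{j,k}o,W_{j,l}o)\le a_{k,l}$. Hence (9) yields

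$$
a_{j,l}\le a_{j,k}+a_{k,l}+g\bigl(\min\{a_{j,k},a_{k,l}\}\bigr),\qquad |a_{j,l}-a_{j,k}|\le G(a_{k,l}). \tag{10}
$$

We remove the error term by the device of de Bruijn and Erdős [6]. Let $h(n)=2Mn\int_n^\infty g(t)t^{-2}\,dt$, so that $h(n)/n\to0$. For $1\le n\le n'$,

$$
h(n)+h(n')-h(n+n')\ge2Mn\int_n^{2n}\frac{g(t)}{t^2}\,dt\ge Mg(n)\ge g(Mn).
$$

Thus $a_{j,k}+h(k-j)$ is subadditive. By Lemma 2.3(a), there is a constant $\ell\ge0$ such that

$$
a_{0,n}/n\to\ell\quad\text{almost surely},\qquad \bar a_n/n\to\ell,\quad\text{where }\bar a_n=\mathbb Ea_{0,n}. \tag{11}
$$

If $\ell=0$, then $|Z_n|/n\le G(a_{0,n})/n\to0$ almost surely. In Steps 3–5 we assume that $\ell>0$.

**Step 3.** *Let $\eta>0$. There is $m_0\ge1$ such that the following holds for every sufficiently large $n_0$. For each $n_1\ge n_0$ there are arbitrarily large nonrandom integers $\nu$ for which, with probability at least $1-4\eta$, we have*

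$$
|a_{0,n}-\ell n|\le\eta n\qquad\text{for all }n\ge n_0, \tag{12}
$$

$$
a_{0,\nu}\le a_{-m,\nu}+m^{3/2}\qquad\text{for all powers of two }m\ge m_0, \tag{13}
$$

$$
a_{0,n}+a_{n,\nu}\le a_{0,\nu}+2\eta n\qquad\text{for }n_0\le n\le n_1. \tag{14}
$$

By (11), inequality (12) fails with probability at most $\eta$ when $n_0$ is large.

By (10), the variable $G(a_{-m,0})+a_{0,\nu}-a_{-m,\nu}$ is nonnegative, and its mean is at most $Km+\bar a_\nu-\bar a_{\nu+m}\le2Km$. It therefore exceeds $m^{3/2}$ with probability at most $2Km^{-1/2}$. Summing over powers of two, we find $m_0$, independent of $\nu$, such that (13) fails with probability at most $\eta$.

For (14), use (11) and $g(Mq)/q\to0$ to choose an integer $q\ge1$ with $\mathbb EG(a_{0,q})<(\ell+\eta^2)q$. For $\nu\ge j+q$ put

$$
B_{j,\nu}=G(a_{j,j+q})+a_{j+q,\nu}-a_{j,\nu},
$$

which is nonnegative by (10). Give $\Omega\times\mathbb Z$ the product of the probability measure and counting measure. The map $\Phi(\mathbf i,\nu)=(\vartheta^q\mathbf i,\nu-q)$ preserves this measure. For an integer $R$, let $F(\mathbf i,\nu)=B_{0,\nu}(\mathbf i)$ if $q\le\nu<q+R$, and let $F=0$ otherwise. Telescoping and (11) give

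$$
\int F=R\,\mathbb EG(a_{0,q})-\sum_{k=0}^{q-1}(\bar a_{R+k}-\bar a_k)\le\eta^2qR
$$

for all large $R$. By Lemma 2.3(b), the set on which some average of $F$ exceeds $\eta q$ has measure at most $\eta R$.

Hence, for large $R$, there is an integer $\nu\in[R/2,R]$ such that, outside an event of probability at most $2\eta$,

$$
a_{0,kq}+a_{kq,\nu}-a_{0,\nu}\le\sum_{j<k}B_{jq,\nu}\le\eta kq\qquad\text{whenever }1\le k\le\nu/q.
$$

The first inequality here follows by iterating (10). Take $R\ge2(n_1+q)$. For $n_0\le n\le n_1$ and $k=\lceil n/q\rceil$, (10) gives $a_{0,n}\le a_{0,kq}+Kq$ and $a_{n,\nu}\le a_{kq,\nu}+Kq$. So (14) follows as soon as $n_0\ge q+2Kq/\eta$.

**Step 4.** *For every $\varepsilon>0$ there is $n_0$ such that, with probability at least $1-\varepsilon$,*

$$
\bigl||Z_n|-\ell n\bigr|\le\varepsilon n\quad\text{and}\quad d(\pi_rZ_n,\pi_rZ_{n'})\le2\varepsilon r \tag{15}
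$$

*for all $n,n'\ge n_0$ and $0\le r\le\min\{|Z_n|,|Z_{n'}|\}$.*

Take $\tau$ from Lemma 2.1. Choose $\eta>0$ with

$$
\eta\le\min\{\varepsilon/4,\ \ell/32\},\qquad10\sqrt{\eta/\ell}\le\tau/2,\qquad(1+8M/\ell)\eta\le\varepsilon/2.
$$

Take $m_0$ and $n_0$ from Step 3. Enlarge $n_0$ so that $t_*=\ell n_0/2$ satisfies

$$
t_*\ge m_0^2,\qquad(2K+6)g(t_*)\le t_*/8,\qquad\sqrt{16K+56}\;\Gamma(t_*)\le\tau/2,
$$

and so that $1+(2K+6)g(2Mn)\le\varepsilon n/2$ for $n\ge n_0$. Fix $n_1\ge n_0$, take $\nu\ge8Mn_1/\ell$ from Step 3, and assume (12)–(14).

Let $n_0\le n\le n_1$. Join $o$ to $Z_n$ by an admissible curve of duration $t_0\in[a_{0,n},a_{0,n}+1]$. Then

$$
t_*\le\ell n/2\le t_0\le2Mn.
$$

Pause at $Z_n$ for the time $g(t_0)$. Continue to $Z_\nu$ along an admissible curve of duration at most $a_{n,\nu}+1$, which exists by (6). We obtain an admissible curve $\gamma:[0,L]\to C$. By (12) and (14),

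$$
2t_0\le a_{0,\nu}\le L\le a_{0,\nu}+4\eta t_0/\ell+2g(t_0). \tag{16}
$$

The main point is that $\gamma$ moves away from $o$ at almost full speed in the original metric:

$$
t-E(t)\le|\gamma(t)|\le t+g(t)\quad(t_0\le t\le L),\qquad E(t):=\frac{4\eta t_0}{\ell}+(2K+6)g(t). \tag{17}
$$

The upper bound is (5). For the lower bound we may suppose that $|\gamma(t)|\le t$. Choose a power of two $m$ with $\sqrt t\le m<2\sqrt t$, so that $m\ge m_0$, and put $W=W_{-m,0}$. Apply (9) twice along the chain $o,\ Wo,\ W\gamma(t),\ WZ_\nu$, and bound its three links by (8), (7) and (6), respectively. This gives

$$
a_{-m,\nu}=D(o,WZ_\nu)\le Km+|\gamma(t)|+g(t)+(L-t).
$$

By (13), it follows that

$$
|\gamma(t)|\ge t-(L-a_{0,\nu})-g(t)-Km-m^{3/2}.
$$

Since $Km+m^{3/2}\le(2K+3)t^{3/4}\le(2K+3)g(t)$, estimate (16) completes the proof of (17).

Choose $J\ge1$ with $2^Jt_0\le L<2^{J+1}t_0$. Put $t_j=2^jt_0$ for $j<J$ and $t_J=L$, and let $y_j=\gamma(t_j)$. Thus $y_0=Z_n$, $y_J=Z_\nu$ and $2t_j\le t_{j+1}\le4t_j$. Our choices ensure that $g(t)\le E(t)\le t/4$ for $t\ge t_0$. Hence $\frac34t_j\le|y_j|\le\frac54t_j$, and in particular $|y_j|\ge|y_0|>0$. By (5) and (17), the numbers $\kappa_j$ of Lemma 2.1 satisfy

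$$
\kappa_j\le\frac{g(t_j)+g(3t_j)+E(4t_j)}{t_j/2}\le\frac{8\eta}{\ell}\,2^{-j}+(16K+56)\frac{g(t_j)}{t_j}.
$$

Therefore

$$
\sum_{j<J}\sqrt{\kappa_j}\le10\sqrt{\eta/\ell}+\sqrt{16K+56}\;\Gamma(t_*)\le\tau.
$$

Lemma 2.1 gives $d(\pi_rZ_n,\pi_rZ_\nu)\le\varepsilon r$ for $r\le|Z_n|$. Moreover, (12) and (17) give

$$
\bigl||Z_n|-\ell n\bigr|\le E(t_0)+1+\eta n\le\varepsilon n.
$$

The same $\nu$ serves all $n\in[n_0,n_1]$. So (15) holds for all $n,n'\in[n_0,n_1]$ with probability at least $1-\varepsilon$. Since $n_0$ does not depend on $n_1$, we may let $n_1\to\infty$.

**Step 5.** *We pass to the limit.*

Apply Step 4 with $\varepsilon=2^{-k}$ and use the Borel–Cantelli lemma. Almost surely, for each $\varepsilon>0$, (15) holds for all sufficiently large $n$ and $n'$. Hence $|Z_n|/n\to\ell$, and for each $r\ge0$ the points $\pi_rZ_n$ form a Cauchy sequence. Their limits $\sigma(r)$ define a unit speed geodesic ray in $C$. Taking $r=|Z_n|$ and letting $n'\to\infty$ in (15), we obtain $d(Z_n,\sigma(|Z_n|))/n\to0$. This is the required approximation.

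In cases (i) and (ii) we have $\pi_rZ_n=o+r(Z_n-o)/|Z_n|$. Thus $\sigma(r)=o+ru$ for a unit vector $u$, and $Z_n/n\to\ell u$.

Finally, for any value of $\ell$, (4) shows that a change of $o$ moves $Z_n$ by an amount bounded independently of $n$. □

*Remark 3.2* For $N\ge2$ it is not enough that each $S_i$ satisfies (1). On $\mathbb R^2$, the mappings $S_1(s,t)=(2t,0)$ and $S_2(s,t)=(0,2s)$ have square zero, but $S_1S_2(s,t)=(4s,0)$.

For a single mapping, the speed can be identified without any condition on the data. The proof adapts the familiar midpoint argument for isometries of CAT(0) spaces.

**Theorem 3.3** *Let $T$ be a total asymptotically nonexpansive self-mapping of a standard domain $C$. Then, for every $x\in C$,*

$$
\lim_{n\to\infty}\frac{d(x,T^nx)}{n}=\inf_{y\in C}d(y,Ty).
$$

*Proof* By (1), $\limsup_nd(T^ny,T^nz)\le d(T^ky,T^kz)$ for each $k\ge0$. Hence the limit

$$
\rho(y,z)=\lim_nd(T^ny,T^nz)=\inf_{k\ge0}d(T^ky,T^kz)
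$$

exists. Put $\Delta_q=\inf_yd(y,T^qy)=\inf_y\rho(y,T^qy)$. Any two orbits remain a bounded distance apart. Cutting an orbit into blocks of length $q$, we therefore get

$$
\limsup_n\frac{d(x,T^nx)}{n}\le\frac{\Delta_q}{q}\le\frac{d(x,T^qx)}{q}\qquad(q\ge1).
$$

So the limit in the theorem exists and equals $\lim_q\Delta_q/q$, and it is at most $\Delta_1$. It remains to prove that $2\Delta_q\le\Delta_{2q}$, for then $\Delta_1\le2^{-k}\Delta_{2^k}$ for all $k$.

Fix $y\in C$ and $\varepsilon>0$. Put $y_k=T^ky$, $z_k=m(y_k,y_{k+q})$ and $c=\rho(y,T^qy)$. Take $\delta$ from (M2), and choose $k$ with $d(y_k,y_{k+q})<c+\delta$. For all large $j$, the point $T^jz_k$ lies within $(c+\delta)/2$ of both $y_{k+j}$ and $y_{k+j+q}$. These two points are at distance at least $c$. Thus $d(T^jz_k,z_{k+j})\le\varepsilon$ for all large $j$, and (M1) gives

$$
\Delta_q\le d(T^jz_k,T^{j+q}z_k)\le2\varepsilon+\tfrac12d(y_{k+j},y_{k+j+2q}).
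$$

Let $j\to\infty$ and $\varepsilon\to0$, and take the infimum over $y$. □

We now show that condition (3) cannot be weakened, whatever the gauge.

**Theorem 3.4** *Let $(\lambda_n,\mu_n,\xi)$ be monotone data for which* (3) *fails.*

(a) *On every normed space $Y$ of dimension at least two there is a Lipschitz mapping $T:Y\to Y$ satisfying* (1) *such that $T^n0/n$ does not converge, even weakly.*

(b) *There are a linearly bounded closed convex set $C\subset\ell^2$ and a Lipschitz mapping $T:C\to C$ satisfying* (1) *such that $\|Ty-y\|\ge1$ for all $y\in C$.*

*Proof* We give a common construction and then specialize it.

**Step 1.** *We construct a spiral.* Let $P$ be a subspace of a normed space $Y$. Suppose that $u(\theta)$, $\theta\ge0$, is a Lipschitz curve of unit vectors in $P$, and that $f_\theta$ are norm-one functionals on $P$ with

$$
f_\theta\bigl(u(\theta')\bigr)\ge1-\tfrac12(\theta-\theta')^2. \tag{18}
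$$

In our applications $P$ is a plane or $\ell^2$. For $t\ge1$ define

$$
\beta(t)=\min\bigl\{1,\tfrac12e_{\lceil t^2\rceil}\bigr\},\qquad\Theta(t)=\int_1^t\frac{\sqrt{\beta(r)}}{2r}\,dr,\qquad\gamma(t)=\int_1^t\bigl(1+\beta(r)\bigr)u\bigl(\Theta(r)\bigr)\,dr.
$$

The function $\beta$ decreases to zero. Since (3) fails, the substitution $r\mapsto r^2$ shows that $\Theta(t)\to\infty$.

Fix $1\le s<t$ and put $\phi(r)=\Theta(t)-\Theta(r)$. Integration by parts gives

$$
\int_s^t\phi^2=-s\phi(s)^2+\int_s^t\phi\sqrt\beta.
$$

By the Cauchy–Schwarz inequality, $\int_s^t\phi^2\le\int_s^t\beta$. Applying $f_{\Theta(t)}$ and using (18), we obtain

$$
\|\gamma(t)-\gamma(s)\|\ge\int_s^t(1+\beta-\phi^2)\ge t-s. \tag{19}
$$

The same estimate with $s=1$ gives $t^{-1}\int_1^t\phi\le(t^{-1}\int_1^t\beta)^{1/2}\to0$. Since $u$ is Lipschitz, it follows that

$$
\gamma(t)/t-u\bigl(\Theta(t)\bigr)\to0\qquad(t\to\infty). \tag{20}
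$$

**Step 2.** *We construct the mapping.* Put

$$
b(y)=\inf_{t\ge1}\bigl(t+\|y-\gamma(t)\|\bigr),\qquad Ty=\gamma\bigl(b(y)+1\bigr)\qquad(y\in Y).
$$

The function $b$ is 1-Lipschitz and at least one, and $b(\gamma(t))=t$ by (19). Hence $T$ is Lipschitz and

$$
T^ny=\gamma\bigl(b(y)+n\bigr),\qquad\|Ty-y\|\ge b(Ty)-b(y)=1. \tag{21}
$$

Let $s=\|x-y\|>0$ and $n\ge1$. For $t\ge n$, test the infimum defining $e_{\lceil t^2\rceil}$ at $\min\{s,t^2\}$. By monotonicity of the data,

$$
\beta(t)\le\tfrac12\,\omega_n(s)\bigl(s^{-1}+t^{-2}\bigr).
$$

Since $\beta$ is nonincreasing, we conclude that

$$
\|T^nx-T^ny\|\le s+\int_n^{n+s}\beta(t)\,dt\le s+\omega_n(s).
$$

This is (1).

**Step 3.** *We prove* (a). Choose a plane $P\subset Y$. Identify $P$ and its dual with $\mathbb R^2$ by means of an auxiliary inner product. Let $a(\theta)$ be the proximal point of $z(\theta)=(\cos\theta,\sin\theta)$ for the convex function $\frac12\|\cdot\|^2$, and put $a^*(\theta)=z(\theta)-a(\theta)$. Both curves are Lipschitz and periodic. Since $a^*$ is a subgradient of $\frac12\|\cdot\|^2$ at $a$, we have

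$$
a^*(a)=\|a\|^2=\|a^*\|_*^2.
$$

In particular, $a$ never vanishes. So $u=a/\|a\|$ and $f=a^*/\|a\|$ are Lipschitz curves of norm one with $f_\theta(u(\theta))=1$. Consequently, for some constant $c$,

$$
1-f_\theta\bigl(u(\theta')\bigr)\le(f_\theta-f_{\theta'})\bigl(u(\theta)-u(\theta')\bigr)\le c(\theta-\theta')^2.
$$

A linear change of the parameter gives (18).

The curve $u$ is periodic, and it passes through both $u(0)$ and $-u(0)$ because the proximal map is odd. We have $T^n0=\gamma(n+1)$, $\Theta(n)\to\infty$ and $\Theta(n+1)-\Theta(n)\to0$. By (20), both $u(0)$ and $-u(0)$ are norm cluster points of $T^n0/n$.

**Step 4.** *We prove* (b). Take $P=Y=\ell^2$. Let $u$ run at unit speed through the successive vectors of the standard basis along quarter circles, and let $f_\theta=\langle u(\theta),\cdot\rangle$. Then (18) holds. Since $\Theta(t)\to\infty$, each coordinate of $\gamma(t)$ is eventually constant. Every coordinate is therefore bounded on the closed convex hull $C$ of the image of $\gamma$, so $C$ contains no half-line. The mapping $T$ sends $C$ into itself, and (21) completes the proof. □

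For nonexpansive mappings in a Hilbert space, the convergence of $T^nx/n$ needs no convexity, since Kirszbraun's theorem extends $T$ to the whole space. The next example shows that Theorem 3.1 does need it.

*Example 3.5* For every sequence of positive numbers $\varepsilon_n$, there are a closed set $C$ in the Euclidean plane and a mapping $T:C\to C$ such that each $T^n$ is $(1+\varepsilon_n)$-Lipschitz, while $T^n0/n$ diverges.

Let $\theta_k=1/(k+10)$ and $c_k=\theta_k^2/3$. Start with a unit vector $v_0$. Obtain $v_{k+1}$ by rotating $v_k$ through $\theta_k$ and multiplying by $1-\theta_k^2$. Then $0.9\le\|v_k\|\le1$, the sequence $\{v_k\}$ diverges, and

$$
\langle v_k-v_{k+1},v_k\rangle\ge\langle v_k-v_{k+1},v_{k+1}\rangle\ge c_k. \tag{22}
$$

Put $t_0=0$ and $t_1=1$. For $k\ge1$, set $n_k=t_k(1+2/c_k)$, and choose an integer $t_{k+1}\ge n_k$ such that

$$
4t_k\le\varepsilon_n(t_{k+1}-t_k)\qquad\text{for all }n\le n_k.
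$$

Let $\gamma$ be the polygonal curve with $\gamma(0)=0$ and velocity $v_k$ on $(t_k,t_{k+1})$. We call $t_1,t_2,\dots$ its corners.

We have $\|\gamma(b)-\gamma(a)\|\ge(b-a)/2$ for $0\le a<b$. This is clear if $b\le t_1$. If $t_{k+1}<b\le t_{k+2}$, the component of the velocity in the direction of $v_{k+1}$ is at least $0.8$ on $[t_k,b]$, while the part of $[a,b]$ before $t_k$ has length at most $(b-a)/100$. So $\gamma$ is injective and its image $C$ is closed. Define $T\gamma(t)=\gamma(t+1)$.

Fix $a<b$ and $n$. For $0\le s\le n$ put $I_s=(a+s,b+s)$ and $\varphi(s)=\|\gamma(b+s)-\gamma(a+s)\|$. Almost everywhere, $\varphi'\le2$. Moreover, $\varphi'=0$ if $I_s$ contains no corner, and (22) gives $\varphi'\le-c_k$ if $t_{k+1}$ is its only corner. If no $I_s$ contains two corners, then $\varphi(n)\le\varphi(0)$.

Otherwise, let $k$ be the largest index such that some $I_s$ contains both $t_k$ and $t_{k+1}$. Then $a<t_k$ and $b-a\ge t_{k+1}-t_k$. Once $a+s>t_k$, the interval $I_s$ contains at most one corner, and it contains $t_{k+1}$ as long as $a+s<t_{k+1}$. If $n\le n_k$, we get

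$$
\varphi(n)-\varphi(0)\le2t_k\le\varepsilon_n(b-a)/2\le\varepsilon_n\varphi(0).
$$

If $n>n_k$, we get $\varphi(n)-\varphi(0)\le2t_k-c_k(n_k-t_k)=0$. Thus $T^n$ is $(1+\varepsilon_n)$-Lipschitz.

Finally, $t_k/t_{k+1}\to0$, so $\gamma(t_{k+1})/t_{k+1}-v_k\to0$. Hence $T^n0/n=\gamma(n)/n$ diverges.

## 4 Applications

We first combine the three theorems into the announced form of Pazy's theorem.

**Corollary 4.1** *Let $X$ be a Hilbert space or an $L^p$ space, $1<p<\infty$, of dimension at least two. For monotone data $(\lambda_n,\mu_n,\xi)$, the following are equivalent:*

(a) *condition* (3) *holds;*

(b) *$T^nx/n$ converges strongly for every nonempty closed convex $C\subset X$, every $T:C\to C$ satisfying* (1), *and every $x\in C$;*

(c) *the same statement holds with weak convergence.*

*In this case the limit $v$ does not depend on $x$, and it is an element of least norm in the closure of $(T-I)(C)$.*

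*Proof* The equivalence follows from Theorem 3.1 with $N=1$ and Theorem 3.4(a). By Theorem 3.3, $\|v\|=\ell:=\inf_y\|Ty-y\|$. It remains to show that $v$ lies in the closure of $(T-I)(C)$, which is clear if $\ell=0$.

Let $\ell>0$ and $\delta>0$. Choose $y$ with $\|Ty-y\|<\ell+\delta$, and a norm-one functional $f$ with $f(v)=\ell$. The vectors $w_k=(T-I)T^ky$ have norm less than $\ell+\delta$ for large $k$, and their arithmetic means tend to $v$. Hence some $w_k$ satisfies both $\|w_k\|<\ell+\delta$ and $f(w_k)>\ell-\delta$. By uniform convexity, these vectors tend to $v$ as $\delta\to0$. □

The same threshold governs Reich's theorem [22].

**Corollary 4.2** *For monotone data $(\lambda_n,\mu_n,\xi)$, the following are equivalent:*

(a) *condition* (3) *holds;*

(b) *$\inf_{y\in C}d(y,Ty)=0$ whenever $C$ is a standard domain containing no geodesic ray and $T:C\to C$ satisfies* (1);

(c) *$\inf_{y\in C}\|y-Ty\|=0$ whenever $C$ is a nonempty linearly bounded closed convex subset of $\ell^2$ and $T:C\to C$ satisfies* (1).

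*Proof* Assume (a). If the infimum in (b) were positive, Theorem 3.3 would give $\ell>0$, and Theorem 3.1 would produce a ray in $C$. So (b) holds. Statement (c) is a special case of (b), and it implies (a) by Theorem 3.4(b). □

For the usual gauges the criterion is explicit.

**Corollary 4.3** *Let the data be monotone.*

(a) *If $\xi(s)=s^\alpha$ with $0<\alpha<1$, then* (3) *always holds.*

(b) *If $\xi(s)=s$, then* (3) *is equivalent to $\sum\sqrt{\lambda_n}/n<\infty$, whatever the sequence $\{\mu_n\}$.*

(c) *If $\xi(s)=s^2$, then* (3) *is equivalent to $\sum(\lambda_n\mu_n)^{1/4}/n<\infty$.*

*Proof* In (a) and (b), we have $e_n=\lambda_nn^{\alpha-1}+\mu_n/n$, where $\alpha=1$ in (b). In (c), minimizing $\lambda_ns+\mu_n/s$ over $0<s\le n$ gives

$$
2\sqrt{\lambda_n\mu_n}\le e_n\le2\sqrt{\lambda_n\mu_n}+2\mu_n/n.
$$

The assertions follow, since the terms $\mu_n/n$ contribute a convergent series to (3). □

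Finally, the customary summability hypothesis, used for example in [11], is more than enough, even when the sequences are not monotone.

**Corollary 4.4** *Let $C$ be a standard domain of type* (i) *or* (ii), *and let $T:C\to C$ satisfy* (1) *with $\sum(\lambda_n+\mu_n)^r<\infty$ for some $r>0$. Then $T^nx/n$ converges strongly, for every $x\in C$, to a vector of norm $\inf_{y\in C}\|Ty-y\|$.*

*Proof* Put $\varepsilon_n=\omega_n(1)$ and $A=\sum\varepsilon_n^r<\infty$. Cutting a segment into pieces of length at most one gives

$$
1+\|T^nx-T^ny\|\le(1+\varepsilon_n)\bigl(1+\|x-y\|\bigr).
$$

For $n\ge2$ there is $k\in\{1,\dots,n-1\}$ with $\varepsilon_k^r+\varepsilon_{n-k}^r\le2A/(n-1)$. Apply the last inequality to both factors of $T^n=T^kT^{n-k}$. It follows that, for a suitable constant $c$, the mapping $T$ satisfies (1) with the monotone data $\lambda_n'=\mu_n'=cn^{-1/r}$ and $\xi'(s)=s$. These data satisfy (3), so Theorems 3.1 and 3.3 apply. □

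## References

1. Alber, Y.I., Chidume, C.E., Zegeye, H.: Approximating fixed points of total asymptotically nonexpansive mappings. Fixed Point Theory Appl. **2006**, 10673 (2006)
2. Baillon, J.-B.: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris Sér. A-B **280**, A1511–A1514 (1975)
3. Banjac, G., Goulart, P., Stellato, B., Boyd, S.: Infeasibility detection in the alternating direction method of multipliers for convex optimization. J. Optim. Theory Appl. **183**, 490–519 (2019)
4. Bauschke, H.H., Tung, T.T.: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026)
5. Benyamini, Y., Lindenstrauss, J.: Geometric Nonlinear Functional Analysis, vol. 1. Am. Math. Soc., Providence (2000)
6. de Bruijn, N.G., Erdős, P.: Some linear and some quadratic recursion formulas II. Indag. Math. **14**, 152–163 (1952)
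7. Cornulier, Y.: Asymptotic cones of Lie groups and cone equivalences. Ill. J. Math. **55**, 237–259 (2011)
8. Djafari Rouhani, B.: Asymptotic behaviour of unbounded nonexpansive sequences in Banach spaces. Proc. Am. Math. Soc. **117**, 951–956 (1993)
9. Goebel, K., Kirk, W.A.: A fixed point theorem for asymptotically nonexpansive mappings. Proc. Am. Math. Soc. **35**, 171–174 (1972)
10. Gouëzel, S., Karlsson, A.: Subadditive and multiplicative ergodic theorems. J. Eur. Math. Soc. **22**, 1893–1915 (2020)
11. Harisa, S.A., Khan, M.A.A., Mumtaz, F., Faried, N., Morsy, A., Nisar, K.S., Ghaffar, A.: Shrinking Cesáro means method for the split equilibrium and fixed point problems in Hilbert spaces. Adv. Differ. Equ. **2020**, 345 (2020)
12. Hirano, N., Takahashi, W.: Nonlinear ergodic theorems for nonexpansive mappings in Hilbert spaces. Kodai Math. J. **2**, 11–25 (1979)
13. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999) (background for the CAT(0) facts used in Sect. 2)
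14. John, F.: Rotation and strain. Commun. Pure Appl. Math. **14**, 391–413 (1961)
15. Karlsson, A., Ledrappier, F.: On laws of large numbers for random walks. Ann. Probab. **34**, 1693–1706 (2006)
16. Karlsson, A., Margulis, G.A.: A multiplicative ergodic theorem and nonpositively curved spaces. Commun. Math. Phys. **208**, 107–123 (1999)
17. Kingman, J.F.C.: The ergodic theory of subadditive stochastic processes. J. R. Stat. Soc. Ser. B **30**, 499–510 (1968)
18. Kohlberg, E., Neyman, A.: Asymptotic behavior of nonexpansive mappings in normed linear spaces. Isr. J. Math. **38**, 269–275 (1981)
19. Krengel, U.: Ergodic Theorems. de Gruyter, Berlin (1985)
20. Pazy, A.: Asymptotic behavior of contractions in Hilbert space. Isr. J. Math. **9**, 235–240 (1971)
21. Reich, S.: Asymptotic behavior of contractions in Banach spaces. J. Math. Anal. Appl. **44**, 57–70 (1973)
22. Reich, S.: The almost fixed point property for nonexpansive mappings. Proc. Am. Math. Soc. **88**, 44–46 (1983)
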